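# Counting Hidden Nodes from Smooth Signals under Partial Observability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Methods that learn a graph from smooth signals on a subset of its nodes treat the number $h$ of hidden nodes as an unknown to be worked around. We ask whether it can be computed. Kron reduction suggests that it cannot, because eliminating hidden nodes from a Laplacian leaves another Laplacian. We show that under the standard smooth-signal model it can. If one observed node has no hidden neighbor and is not adjacent to all other observed nodes, then the observed covariance determines $h$, the set of nodes with hidden neighbors, and the noise level. We then find the minimax sample complexity of counting. Consider connected graphs with bounded degrees and weights, $o$ observed nodes, at most $k$ hidden nodes and noise variance $\sigma^2\le1$. For $k$ between a constant and a small multiple of $o$, the number of signals needed is $\Theta((k^3+\sigma^2o)(k+\log o))$. More precisely, $k^3$ can be replaced by any bound $T\in[k,k^3]$ on the torsional rigidity of the hidden set, which is $O(k)$ on expanders. A polynomial-time local search attains this rate without a spectral gap and without knowing the graph or $\sigma$.

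**Keywords:** graph learning, partial observability, hidden nodes, Kron reduction, minimax sample complexity

## 1 Introduction

Learning a graph from signals that vary little across its edges is a basic task of graph signal processing [1], [2]. Often only $o$ of the $m$ nodes are measured. Buciulea, Rey and Marques [3] account for the other $h=m-o$ nodes by a low-rank or column-sparse correction. Peng, Tang, Wang and Shen [4] solve the resulting program with a first-order method, GLOPSS. Other work gives conditions under which hidden nodes may be ignored [5], [6].

The number $h$ has an awkward role in [4]. The program is built so that $h$ need not be known, yet the stated convergence and recovery bounds depend on $h/o$ and on the observability coefficient $\xi=o/m$. This raises a question: **do the observed signals determine how many nodes are hidden, and how many signals does it take to count them?**

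The program of [4] cannot answer this. It reads the data only through pairwise distances between nodes. Their law depends on the graph only through its Kron reduction [7], which is unchanged when a hidden tree is hung from a node or an edge is replaced by an equivalent hidden path.

Existing ways of counting latent units need other structure or other data. Sparse-plus-low-rank estimators recover the rank of the latent correction [8], and recently also its inertia [9]. They rely on incoherence or irrepresentability conditions, and their guarantees need at least order $o$ samples. In a sparse network the correction is coherent, and its rank need not equal $h$. Latent tree methods need a tree whose hidden nodes have degree at least three [10].

For dynamical networks, the size can be read from the rank of a matrix of trajectories [11], provided the system is observable [12]. The closest idea to ours is that of Tyloo and Delabays [13]. They inject a slow sinusoid and read $1/m$ from the response of the constant Laplacian mode. We also use the constant mode, but we have only passive, independent snapshots.

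**Table 1.** Approaches to the number of hidden nodes.

| Approach | Data | Main requirement | Output |
|---|---|---|---|
| GSm [3], GLOPSS [4] | snapshots | $h\ll o$ | $h$ is not estimated |
| Sparse plus low rank [8], [9] | snapshots | incoherence, irrepresentability | rank of the correction |
| Latent trees [10] | snapshots | tree, hidden degrees $\ge3$ | the tree |
| Detection matrix [11], [12] | trajectories | observability | $m$ |
| Probing [13] | injected signal | probe slower than the spectral gap | estimate of $m$ |
| **This paper** | snapshots | bounded degrees and weights, $h\le co$ | exact $h$ at the minimax rate |

Our contributions are the following.

1. We describe exactly what the observed covariance contains beyond the Kron reduction, and obtain a closed formula for $h$ (Proposition 1, Theorem 1). The formula allows arbitrary weights and arbitrarily many hidden nodes.
2. For well-separated hidden nodes, we characterize when the whole weighted graph is determined, with no sparsity prior (Theorem 2). Hidden nodes of degree two are allowed.
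3. We give a polynomial-time algorithm that finds $h$ and the observed nodes with hidden neighbors (Theorems 3 and 4). For bounded $h$ and noiseless signals it needs $O(\log o)$ signals.
4. We prove a lower bound that matches up to a constant factor, jointly in $o$, $k$, $T$ and $\sigma$ (Theorem 5).

To our knowledge, neither the identifiability of $h$ in this model nor the sample complexity of finding it was known.

***Synopsis:*** Section 2 states the model and the problem. Section 3 turns counting into a minimum-variance problem and develops the algorithm. Section 4 states the guarantees and the lower bound. Section 5 gives a small exact example, and Section 6 concludes. Proofs are in the Appendix.

## 2 Problem Formulation

### 2.1 Notations

Let $\mathcal G$ be a connected undirected graph on $m$ nodes, with weights $W\ge0$ and Laplacian $L=\mathrm{Diag}(W\mathbf 1)-W$. The observed nodes are $\mathcal O=[o]$, with $o\ge2$. The hidden nodes form a set $\mathcal H$ of size $h\ge0$.

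We write $M_J$ for a principal submatrix and $M_{JK}$ for a block. Vectors on a subset of nodes are extended by zero. A vector is *balanced* if its entries sum to zero. The orthogonal projector onto balanced vectors in $\mathbb R^J$ is $P_J$, and $P=P_{\mathcal O}$.

The Kron reduction onto a nonempty set $J$ is $\Lambda_J=L_J-L_{JJ^c}L_{J^c}^{-1}L_{J^cJ}$. We use these standard facts [7].

- The matrix $L_{J^c}^{-1}$ is entrywise nonnegative, and positive within each connected component of $J^c$. The matrix $L_{J^c}^{-1}W_{J^cJ}$ is row-stochastic.
- The matrix $\Lambda_J$ is the Laplacian of a connected graph, $\Lambda_J\preceq L_J$, and reductions compose.
- For $i\ne j$ we have $-(\Lambda_J)_{ij}\ge W_{ij}$, with equality if all neighbors of $i$ lie in $J$.

Put $\Lambda=\Lambda_{\mathcal O}$, the effective Laplacian of [4]. For balanced $z$, put $\|z\|_\dagger^2=z^T\Lambda^\dagger z$.

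### 2.2 Smooth Signal Model

We use the model of [1], which also generates the synthetic signals in [4]. The observed signals $x_1,\dots,x_n\in\mathbb R^o$ are independent with law $\mathcal N(0,\Sigma)$, where
$$\Sigma=\Sigma_0+\sigma^2I,\qquad \Sigma_0=(L^\dagger)_{\mathcal O}.$$
A *model* is a pair $(\mathcal G,\sigma)$. The sample covariance is $\hat C=\frac1n\sum_i x_ix_i^T$.

### 2.3 Influence of the Hidden Nodes

The *boundary* $B\subseteq\mathcal O$ is the set of observed nodes with a hidden neighbor. Define
$$a=W_{\mathcal{OH}}L_{\mathcal H}^{-1}\mathbf 1,\qquad \tau=\mathbf 1^TL_{\mathcal H}^{-1}\mathbf 1,$$
with $a=0$ and $\tau=0$ when $h=0$. If one random walk starts from each hidden node, then $a_i$ is the expected number of walks that first enter $\mathcal O$ at $i$. By the facts above,
$$a\ge0,\qquad \operatorname{supp}a=B,\qquad \mathbf 1^Ta=h. \tag{1}$$
The scalar $\tau$ is the *torsional rigidity* of $\mathcal H$. It is large when hidden nodes lie far from the observed ones.

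***Problem 1:*** Given $x_1,\dots,x_n$, find $h$ and $B$ when $\mathcal G$ and $\sigma$ are unknown.

For identifiability we assume only the following.

**(A1)** Some observed node has no hidden neighbor and is not adjacent to every other observed node.

For finite samples we fix positive integers $D,k$ and a number $T\ge k$, and assume the following.

**(A2)** Nonzero weights are at least $1$, weighted degrees are at most $D$, $\sigma\le1$, $h\le k$ and $\tau\le T$.

**Lemma 1.** *Under (A2):*

1. *$|B|\le Dk$, $\;a_i\ge1/D$ for $i\in B$, and $\|a\|_2^2\le D\tau$;*
2. *$\|z\|_2^2\le2D\|z\|_\dagger^2$ for every balanced $z$;*
3. *$\tau\le h^3$ and $\tau\le hm/(o\lambda_2(L))$.*

**Remark 1.** For $T=k^3$ the condition $\tau\le T$ is automatic. On graphs with a constant spectral gap and $k\le o$, one may take $T=O(k)$.

## 3 Proposed Counting Framework

### 3.1 Problem Reformulation

Our starting point is the following proposition, proved in Appendix A.2.

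**Proposition 1.** *In every model,*
$$P\Sigma_0P=\Lambda^\dagger,\qquad \Sigma_0(\mathbf 1+a)=\frac{\tau}{m}\mathbf 1. \tag{2}$$
*Hence, with $\mu=(\mathbf 1+a)/m$, every $v$ with $\mathbf 1^Tv=1$ satisfies*
$$v^T\Sigma_0v=\frac{\tau}{m^2}+\|v-\mu\|_\dagger^2. \tag{3}$$
*In particular, $\Sigma_0$ and the triple $(\Lambda,\mu,\tau/m^2)$ determine each other.*

The first identity in (2) is the known invariance of effective resistance under Kron reduction [7]. The second is the information that pairwise distances discard. It says that the least variable weighted average of the observed nodes gives weight exactly $1/m$ to every node outside $B$, and more to every node in $B$. Counting therefore amounts to finding a minimum-variance vector that is constant outside a small set.

### 3.2 Noise-Level Subproblem

For $J\subseteq\mathcal O$ and a trial variance $\omega\ge0$, let
$$\hat\Gamma_J(\omega)=P_J(\hat C_J-\omega I)P_J,\qquad \hat\Lambda_J(\omega)=\hat\Gamma_J(\omega)^\dagger .$$
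Put $\varepsilon=K\sqrt{\log o/n}$, where $K$ is a constant. Call $\omega$ *admissible* if, for every $J$ of size $D+2$, the matrix $\hat\Gamma_J(\omega)$ is positive definite on balanced vectors and all off-diagonal entries of $\hat\Lambda_J(\omega)$ are at most $\varepsilon$.

Let $\hat\omega$ be the smallest multiple of $\varepsilon$ in $[0,2]$ that is not admissible. As in errors-in-variables regression [17], we work with the corrected matrix $\hat S=\hat C-\hat\omega I$.

### 3.3 Boundary Subproblem

Set $s=80Dk$ and $\lambda=1/(16D^3)$. For a trial count $\ell\in[k]$ and a nonempty set $A\subseteq\mathcal O$, define
$$F_\ell(A)=\min\{(\mathbf 1+\beta)^T\hat S(\mathbf 1+\beta):\ \operatorname{supp}\beta\subseteq A,\ \mathbf 1^T\beta=\ell\}.$$
A *move* adds, deletes or swaps one element of $A$, keeping $1\le|A|\le s$. For each $\ell$ we apply moves that reduce $F_\ell(A)+\lambda|A|$. We compare the resulting sets through
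$$\Psi(A)=\min\{(\mathbf 1+P\beta)^T\hat S(\mathbf 1+P\beta):\ \operatorname{supp}\beta\subseteq A\}. \tag{4}$$
The target in (4) is $\beta=\xi a$, because $\mathbf 1+P(\xi a)=\xi(\mathbf 1+a)=o\mu$.

### 3.4 Count Update

Exact counting needs a finer noise estimate, which we obtain once an estimate $\hat B$ of the boundary is available. For $i\notin\hat B$, declare $j$ a neighbor of $i$ if $-\hat\Lambda_J(\hat\omega)_{ij}>1/2$ for every $J$ of size $D+2$ containing $i$ and $j$.

A *witness* is a triple of distinct observed nodes $(i,j,j')$ such that $i,j\notin\hat B$, $j$ is a neighbor of $i$, and $j'$ is a neighbor of $j$ but not of $i$. Take the lexicographically first witness. Let $J_*$ consist of $i$, $j'$ and the neighbors of $i$. One Newton step gives
$$N=\hat\Lambda_{J_*}(\hat\omega),\qquad \tilde\omega=\hat\omega-\frac{N_{ij'}}{(N^2)_{ij'}},\qquad \tilde S=\hat C-\tilde\omega I. \tag{5}$$

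**Algorithm 1 (Counting hidden nodes).** *Input:* $x_1,\dots,x_n$, $k$, $D$, $K$.

1. Compute $\hat\omega$ and $\hat S$.
2. For each $\ell\in[k]$, start from $A=\{1\}$ and apply moves that lower $F_\ell(A)+\lambda|A|$ by at least $\lambda/2$. Stop when there is no such move, or after $10k^2o/\lambda$ moves. Call the result $A_\ell$.
3. Let $\hat B$ minimize $\Psi(A)+\lambda|A|$ over $A\in\{\emptyset,A_1,\dots,A_k\}$.
4. Compute $\tilde S$ by (5).
5. Let $\hat\beta$ solve (4) for $A=\hat B$, with $\tilde S$ in place of $\hat S$. Put $\hat\xi=1-\mathbf 1^T\hat\beta/o$.
6. Return $\hat B$ and the integer $\hat h$ nearest to $o/\hat\xi-o$.

If a step is undefined, the algorithm reports failure. If $\sigma$ is known, Steps 1 and 4 are replaced by $\hat S=\tilde S=\hat C-\sigma^2I$.

### 3.5 Computational Complexity

Fix $D$. Each of the $k$ searches makes $O(k^2o)$ moves. Each move compares $O(ko)$ sets, at a cost of $O(k^3)$ per set. With known $\sigma$, the total is $O(no^2+k^7o^2)$ arithmetic operations. Steps 1 and 4 add $O(\sqrt n\,o^{D+2})$ operations.

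## 4 Recovery Analysis

### 4.1 Identifiability

The next two theorems are proved in Appendices A.3 and A.4.

**Theorem 1.** *Two models that satisfy (A1) and have the same $\Sigma$ have the same $\sigma$, $\Lambda$, $h$, $B$, $a$ and $\tau$. Explicitly, let $\mu$ minimize $v^T\Sigma_0v$ subject to $\mathbf 1^Tv=1$. Then*
$$h=\frac1{\min_i\mu_i}-o,\qquad B=\{i:\ \mu_i>\min_j\mu_j\}. \tag{6}$$

**Remark 2.** Theorem 1 does not require $h\ll o$. The covariance at one node, its neighbors and one further node determines the size of the entire network.

Some assumption like (A1) is needed. Take a connected graph on $\mathcal O$, and attach $j\ge1$ hidden leaves to every node by edges of weight $j/(j+1)^2$. Then $\Lambda$ is unchanged, $\mu=\mathbf 1/o$ and $\tau/m^2=1/o$. So $\Sigma_0$ is the same for every $j$.

**Remark 3.** Adding an independent random offset to each signal adds a multiple of $\mathbf 1\mathbf 1^T$ to $\Sigma$. This changes neither $P\Sigma P$ nor $\mu$, so $h$ and $B$ remain identifiable. In contrast, subtracting from each signal its mean over the observed nodes leaves only $\Lambda^\dagger+\sigma^2P$ and destroys the count.

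The same information can determine the whole graph.

**Theorem 2.** *Suppose that (A1) holds and that distinct hidden nodes are at least four hops apart. The following are equivalent.*

1. *Every model that satisfies (A1) and has the same $\Sigma$ has the same weighted graph, up to relabeling the hidden nodes.*
2. *Either $h\le1$, or every hidden node has two non-adjacent neighbors.*

**Remark 4.** The competing model may have any weights, any density and any number of hidden nodes. Series and star–triangle transformations, which the Kron reduction cannot detect [18], are therefore resolved here.

### 4.2 Global Convergence of the Local Search

Forward–backward and swap searches are familiar in sparse regression [14], [15], where their analysis uses well-conditioned designs. Here the condition number of $\Lambda$ can be of order $o^2$. Following Kelner, Koehler, Meka and Moitra [16], we use electrical arguments instead.

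For a nonempty set $A\subset\mathcal O$ and $u\in\mathcal O\setminus A$, let $\psi_{u,A}$ minimize $\|\psi\|_\dagger$ among balanced vectors supported on $A\cup\{u\}$ with $\psi_u=1$. Its squared norm is the effective resistance from $u$ to $A$.

**Lemma 2.** *Let $A,U\subseteq\mathcal O$ be disjoint, with $A\neq\emptyset$. Let $z$ be balanced and supported on $A\cup U$.*

1. *If $z_u\le0$ for all $u\in U$, then $\sum_{u\in U}z_u^2\|\psi_{u,A}\|_\dagger^2\le\|z\|_\dagger^2$.*
2. *If $|A|\ge2$, there is a set $A^\circ\subseteq A$ with $|A\setminus A^\circ|\le|U|$ such that $\sum_{j\in A^\circ}z_j^2\|\psi_{j,A\setminus\{j\}}\|_\dagger^2\le4\|z\|_\dagger^2$.*

Part 1 is a form of the positivity behind the supermodularity arguments of [16], and it supplies a useful addition. Part 2 supplies a cheap deletion, which keeps the active set of size $O(k)$.

Put $v_*=\mathbf 1+a$ and $\eta=\sqrt\lambda/100$. Let $\mathcal Z_A=\{P\beta:\operatorname{supp}\beta\subseteq A\cup B\}$. This space contains all balanced vectors supported on $A\cup B$. Call $\hat S$ *accurate* if, whenever $|A\setminus B|\le s$ and $z\in\mathcal Z_A$,
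$$\big|z^T\hat Sz-\|z\|_\dagger^2\big|\le\eta\|z\|_\dagger^2,\qquad |v_*^T\hat Sz|\le\eta\sqrt{1+|A\setminus B|}\;\|z\|_\dagger. \tag{7}$$

**Theorem 3.** *Assume (A2), $o\ge200D^2k$, and that $\hat S$ is accurate. If $h\ge1$, then from every $A\ne B$ with $1\le|A|\le s$, some move lowers $F_h(A)+\lambda|A|$ by at least $\lambda/2$, and $A_h=B$. For every $h\geq0$, Step 3 returns $\hat B=B$.*

Lemma 2 and Theorem 3 are proved in Appendices A.5 and A.6.

### 4.3 Recovery Guarantee with Hidden Nodes

The following upper bound is proved in Appendix A.7.

**Theorem 4.** *For every $D$ and $\theta\in(0,1)$ there are constants $K$ and $C$ with the following property. If (A2) holds, $o\ge200D^2k$, and*
$$n\ge C\,(T+\sigma^2o)(k+\log o), \tag{8}$$
*then Algorithm 1 returns $\hat h=h$ and $\hat B=B$ with probability at least $1-\theta$.*

The algorithm uses neither $T$ nor $\sigma$. So (8) applies to each graph with $T=\max\{k,\tau\}$.

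### 4.4 Minimax Lower Bound

The rate in (8) cannot be improved, as we prove in Appendix A.8.

**Theorem 5.** *There are absolute constants $c>0$ and $k_0$ with the following property. Let $D\ge8$, $k_0\le k\le o$, $k\le T\le k^3$ and $\sigma\in[0,1]$. If*
$$n\le c\,(T+\sigma^2o)(k+\log o),$$
*then every estimator of $h$ errs with probability at least $1/4$ on some model that satisfies (A2) and has noise level $\sigma$. This remains true if the estimator is given $\sigma$, $\Lambda$ and $W_{\mathcal O}$.*

**Remark 5.** Fix $D\ge8$ and let $k_0\le k\le o/(200D^2)$. Theorems 4 and 5 give the minimax sample complexity $\Theta((T+\sigma^2o)(k+\log o))$ for every $T\in[k,k^3]$.

- Without noise, counting on arbitrary connected graphs with these degree and weight bounds takes $\Theta(k^4+k^3\log o)$ signals.
- Without noise, $O(k^2+k\log o)$ signals suffice on expanders.
- Noise starts to matter at $\sigma^2\approx T/o$. At constant noise, at least order $o\log o$ signals are needed, even if the observed subgraph is known exactly.

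## 5 Numerical Illustration

Table 2 lists four networks with $\mathcal O=\{1,2,3\}$ and an edge of weight $1$ between nodes 1 and 2. All four have the same Kron reduction, in which nodes 2 and 3 are joined with weight $1/2$. Their pairwise signal distances therefore have the same law. The entries are exact values, not simulations.

**Table 2.** Four networks that pairwise distances cannot distinguish.

| Remainder of the network | $\mu$ | $\tau/m^2$ | $1/\min_i\mu_i-3$ |
|---|---|---|---|
| Edge 2–3 of weight $1/2$ | $(1/3,1/3,1/3)$ | $0$ | $0$ |
| Path 2–$u$–3 with weights $1$ | $(1/4,3/8,3/8)$ | $1/32$ | $1$ |
| Path 2–$u$–$u'$–3 with weights $3/2$ | $(1/5,2/5,2/5)$ | $4/75$ | $2$ |
| Edge 2–3 of weight $1/2$, and a hidden leaf at 3 of weight $1$ | $(1/4,1/4,1/2)$ | $1/16$ | $1$ |

For the second network, for example,
$$\Sigma_0=\frac18\begin{bmatrix}7&1&-5\\1&3&-3\\-5&-3&7\end{bmatrix},\qquad \Sigma_0\mu=\frac1{32}\mathbf 1.$$

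## 6 Conclusion

Partially observed smooth signals contain more than the effective Laplacian. They also record how many nodes are hidden and where those nodes attach. We gave a formula for the count, a polynomial-time estimator, and a matching lower bound.

Three questions remain open. (1) Our sample bounds treat $D$ as a constant, and we do not know the optimal dependence on it. (2) Theorem 1 holds when $h\gg o$, but the sample complexity in that regime is unknown. (3) Theorem 2 covers separated hidden nodes, and it would be useful to know which hidden clusters are determined by $(\Lambda,a,\tau)$.

## A Appendix

Throughout, $\varphi=[0;L_{\mathcal H}^{-1}\mathbf 1]\in\mathbb R^m$. It satisfies
$$L\varphi=[-a;\mathbf 1],\qquad \varphi^TL\varphi=\mathbf 1^T\varphi=\tau. \tag{A.1}$$

### A.1 Proof of Lemma 1

Every node has at most $D$ neighbors, so $|B|\le Dk$. If $i$ is adjacent to a hidden node $u$, then $a_i\ge W_{iu}(L_{\mathcal H}^{-1})_{uu}\ge1/L_{uu}\ge1/D$. By Cauchy–Schwarz, $a_i^2\le D\sum_{u\in\mathcal H}W_{iu}\varphi_u^2$. Summing over $i\in\mathcal O$ gives $\|a\|_2^2\le D\varphi^TL\varphi=D\tau$.

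Part 2 follows from $\Lambda\preceq L_{\mathcal O}\preceq2DI$.

For Part 3, assume $h\ge1$. The entry $(L_{\mathcal H}^{-1})_{uu}$ is the effective resistance from $u$ to $\mathcal O$. It is at most $h$, because some path of at most $h$ edges joins $u$ to $\mathcal O$. Since $L_{\mathcal H}^{-1}$ is positive definite, all its entries are at most $h$, and $\tau\le h^3$. Finally, $\|\varphi\|_2^2\ge\tau^2/h$, so
$$\tau=\varphi^TL\varphi\ge\lambda_2(L)\Big(\frac{\tau^2}h-\frac{\tau^2}m\Big)=\lambda_2(L)\frac{o\tau^2}{hm}.\qquad\square$$

### A.2 Proof of Proposition 1

For balanced $z\in\mathbb R^o$, the vector $L^\dagger[z;0]$ solves $Ly=[z;0]$, and its observed part is $\Sigma_0z$. Eliminating the hidden coordinates gives $\Lambda\Sigma_0z=z$. Hence $P\Sigma_0z=\Lambda^\dagger z$.

By (A.1), $L\varphi=\mathbf 1-[\mathbf 1+a;0]$. Applying $L^\dagger$ gives
$$\varphi-\frac\tau m\mathbf 1=-L^\dagger[\mathbf 1+a;0].$$
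The observed coordinates of this equation give the second identity in (2).

By (1), $\mathbf 1^T\mu=1$. So $v-\mu$ is balanced and $\mu^T\Sigma_0(v-\mu)=0$, which proves (3). A quadratic form is determined by its values on the hyperplane $\mathbf 1^Tv=1$. Together with (2) and (3), this proves the last claim. $\square$

### A.3 Proof of Theorem 1

For any connected Laplacian $M$ of size $o$ and any $r>0$, diagonalization gives
$$(M^\dagger+rP)^\dagger=\frac1r\big(I-(I+rM)^{-1}\big). \tag{A.2}$$
The matrix $I+rM$ is an irreducible nonsingular M-matrix, so its inverse is entrywise positive. Thus every off-diagonal entry in (A.2) is strictly negative.

Suppose that the two models have noise levels $\sigma<\sigma'$ and reductions $\Lambda,\Lambda'$. By (2), $\Lambda^\dagger=\Lambda'^\dagger+(\sigma'^2-\sigma^2)P$. By (A.2), $\Lambda$ has no zero off-diagonal entry. But the node in (A1) has the same row in $\Lambda$ as in $L_{\mathcal O}$, and that row contains a zero. This is a contradiction.

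By symmetry the noise levels agree, and hence so do $\Sigma_0$, $\Lambda$, $\mu$ and $\tau/m^2$. By (1) and (A1), $\min_i\mu_i=1/m$ in both models. This gives (6), and then $a=m\mu-\mathbf 1$ and $\tau$. $\square$

### A.4 Proof of Theorem 2

Let $N_u$ be the neighborhood of a hidden node $u$, and let $d_u$ be its weighted degree. The sets $N_u$ lie in $\mathcal O$, are disjoint, and have no edges between them. For distinct $i,j\in N_u$,
$$W_{iu}=d_ua_i,\qquad -\Lambda_{ij}=W_{ij}+d_ua_ia_j,\qquad\text{and}\qquad \tau=\sum_u\frac1{d_u}. \tag{A.3}$$
For all other observed pairs, $-\Lambda_{ij}=W_{ij}$. So the sets $N_u$ are the connected components of the graph of $\Lambda$ restricted to $B$. The entries of $a$ sum to $1$ on each of them.

Let $\mathcal G'$ be a competing graph. By Theorem 1 it has the same $\Lambda$, $a$ and $\tau$. The observed neighbors of a connected component of its hidden set form a clique of $\Lambda$ inside $B$, so they lie in a single $N_u$. That component contributes its number of nodes to $\sum_{i\in N_u}a_i=1$.

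Hence $\mathcal G'$ has exactly one hidden node for each $u$, with neighborhood $N_u$. It satisfies (A.3) with some degrees $d_u'$. These degrees determine $\mathcal G'$, and $\sum_u1/d_u'=\sum_u1/d_u$.

If $h\le1$, uniqueness follows. If each $N_u$ contains a non-adjacent pair $i,j$, then
$$d_ua_ia_j=W_{ij}'+d_u'a_ia_j,$$
so $d_u'\le d_u$ for every $u$. Equality of the two sums then forces $d_u'=d_u$.

Conversely, suppose that $h\ge2$ and some $N_u$ is a clique of $\mathcal G$. Increase $d_u$ slightly and decrease another hidden degree so that $\tau$ is unchanged. Define new weights by (A.3), keeping $\Lambda$ and $a$ fixed. They are nonnegative, and (A1) still holds. By Proposition 1, this different graph has the same $\Sigma_0$. $\square$

### A.5 Proof of Lemma 2

Put $M=\Lambda_{A\cup U}$ and $\Pi=-M_U^{-1}M_{UA}$. The matrix $\Pi$ is row-stochastic. Applying the first identity in (2) to both $\mathcal O$ and $A\cup U$ gives
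$$\|z\|_\dagger^2=z^TM^\dagger z=\max_y\,(2z^Ty-y^TMy).$$
Completing the square,
$$y^TMy=(y_U-\Pi y_A)^TM_U(y_U-\Pi y_A)+y_A^T\Lambda_Ay_A.$$
Therefore
$$\|z\|_\dagger^2=z_U^TM_U^{-1}z_U+\|z_A+\Pi^Tz_U\|_\dagger^2. \tag{A.4}$$
In particular, $\|\psi_{u,A}\|_\dagger^2=(M_U^{-1})_{uu}$. Part 1 follows because $M_U^{-1}$ is entrywise nonnegative.

For Part 2, apply (A.4) to the pair $(A\setminus\{j\},\{j\})$. This gives $\|\psi_{j,A\setminus\{j\}}\|_\dagger^2=1/(\Lambda_A)_{jj}$. Let
$$A^\circ=\{j\in A:\ \Pi_{uj}\le1/2\text{ for all }u\in U\}.$$
Each row of $\Pi$ has at most one entry above $1/2$, so $|A\setminus A^\circ|\le|U|$. For $j\in A^\circ$,
$$(\Lambda_A)_{jj}=M_{jj}-\sum_{u\in U}|M_{ju}|\,\Pi_{uj}\ge M_{jj}/2.$$
A Laplacian is at most twice its diagonal part in the semidefinite order. So the variational formula gives $\|z\|_\dagger^2\ge\sum_jz_j^2/(2M_{jj})$. The last two inequalities prove Part 2. $\square$

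### A.6 Proof of Theorem 3

Put $b=|B|$ and $F_*=v_*^T\hat Sv_*$. For a set $A$, write $t=|A\setminus B|$ and $f=|B\setminus A|$, so that $t-f=|A|-b$. By (7), all the minimization problems below are strictly convex. Also, for $\alpha\in[0,1]$ and $z\in\mathcal Z_A$,
$$(\alpha v_*+z)^T\hat S(\alpha v_*+z)-\alpha^2F_*\ge0.49\|z\|_\dagger^2-2\eta^2(1+t). \tag{A.5}$$
Here we used $2\eta\sqrt{1+t}\,\|z\|_\dagger\le\frac12\|z\|_\dagger^2+2\eta^2(1+t)$.

Assume first that $h\ge1$, and write $F=F_h$. Let $\beta_A$ attain $F(A)$. Put
$$v_A=\mathbf 1+\beta_A,\qquad z=\beta_A-a,\qquad E=\|z\|_\dagger^2,\qquad U=B\setminus A.$$
The normal equations state that $v_A^T\hat Sy=0$ for all balanced $y$ supported on $A$. On $U$ we have $z_u=-a_u\le-1/D$. Lemma 1 therefore gives
$$E\ge\frac f{2D^3}=8\lambda f. \tag{A.6}$$

*A deletion bound.* Suppose that $t>f$. Then $|A|>b\ge1$. Take $A^\circ$ from Lemma 2. The set $A^\circ\setminus B$ has at least $t-f$ elements, and $z_j=(\beta_A)_j$ for each of them.

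For such a $j$, the vector $\beta_A-z_j\psi_{j,A\setminus\{j\}}$ is feasible for $A\setminus\{j\}$. By the normal equations and (7), its objective exceeds $F(A)$ by at most $(1+\eta)z_j^2\|\psi_{j,A\setminus\{j\}}\|_\dagger^2$. By Lemma 2, some $j\in A\setminus B$ satisfies
$$F(A\setminus\{j\})-F(A)\le\frac{5E}{t-f}. \tag{A.7}$$

Now let $A\ne B$ with $1\le|A|\le s$.

*Case 1: $E\le100\eta^2(1+t)$.* By (A.6), $f\le(1+t)/800$. If $t=0$, then $f=0$ and $A=B$. Hence $t\ge1$ and $f\le t/2$. By (A.7), some deletion raises $F$ by at most $2000\eta^2=\lambda/5$. It lowers the penalized objective by more than $\lambda/2$.

*Case 2: $E>100\eta^2(1+t)$.* By (7),
$$v_A^T\hat Sz=v_*^T\hat Sz+z^T\hat Sz\ge0.8E.$$
The vector $z-\sum_{u\in U}z_u\psi_{u,A}$ is balanced and supported on $A$. The normal equations therefore give
$$0.8E\le\sum_{u\in U}z_u\,v_A^T\hat S\psi_{u,A}.$$
In particular, $f\ge1$. A line search along $\psi_{u,A}$ shows that
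$$g_u:=F(A)-F(A\cup\{u\})\ge\frac{(v_A^T\hat S\psi_{u,A})^2}{(1+\eta)\|\psi_{u,A}\|_\dagger^2}.$$
Cauchy–Schwarz and Part 1 of Lemma 2 give $0.64E^2\le(1+\eta)E\sum_ug_u$. So some $u\in U$ has gain
$$g:=g_u\ge\frac E{2f}\ge4\lambda.$$
If $|A|<s$, adding $u$ is the required move.

If $|A|=s$, put $A'=A\cup\{u\}$ and note that $\mathcal Z_{A'}=\mathcal Z_A$. The normal equations at $A'$ give $(\beta_A-\beta_{A'})^T\hat S(\beta_A-\beta_{A'})=g$. Hence
$$\|\beta_{A'}-a\|_\dagger^2\le2E+3g\le7bg.$$
Since $|A'|-b\ge70b$, the bound (A.7) applied to $A'$ gives a node $j\notin B$ whose deletion costs at most $g/2$. Swapping $j$ for $u$ lowers $F$ by at least $g/2\ge2\lambda$.

*Termination.* By (A.5) with $\alpha=1$, the penalized objective is always at least $F_*$. At $A=\{1\}$ we have $z=\sum_ia_i(e_1-e_i)$. Effective resistances are at most $m$, so $E\le h^2m\le2k^2o$. By (7), the initial penalized objective is at most $F_*+2E+1+\lambda<F_*+5k^2o$.

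The search therefore stops before its move limit, at a set with no improving move. That set must be $B$.

*Selection.* Now allow $h\ge0$, and let $|A|\le s$. The minimizing vector in (4) equals $\xi v_*+z$, where $z=P(\beta-\xi a)\in\mathcal Z_A$. Any $y$ with at most $o/2$ nonzero entries satisfies
$$\|Py\|_2^2\ge\tfrac12\|y\|_2^2. \tag{A.8}$$
Since $|A\cup B|\le o/2$, Lemma 1 gives $\|z\|_\dagger^2\ge4\xi^2\lambda f$. Also $\xi\ge0.99$ and $\Psi(B)\le\xi^2F_*$. By (A.5),
$$\Psi(A)+\lambda|A|-\Psi(B)-\lambda b\ \ge\ \tfrac32\lambda f-2\eta^2(1+t)+\lambda(t-f).$$
The right side is positive whenever $t+f\ge1$. The set $B$ is among the candidates in Step 3, so $\hat B=B$. $\square$

### A.7 Proof of Theorem 4

Put $V=T+\sigma^2o$. In this proof, $\lesssim$ and $O(\cdot)$ hide constants that depend only on $D$ and $\theta$. We choose $K$ first and then take $C$ large.

We use the following Gaussian covariance bound, which follows from [19, Theorem 4.6.1] by whitening. Fix a subspace of dimension at most $d$, and $x>0$ with $d+x\le n$. With probability at least $1-2e^{-x}$, all $y,z$ in the subspace satisfy
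$$|y^T(\hat C-\Sigma)z|\le C_0\sqrt{\frac{d+x}n}\,\sqrt{y^T\Sigma y\cdot z^T\Sigma z}, \tag{A.9}$$
where $C_0$ is absolute. In every application below, $d+x\lesssim k\log o\le n/C$.

For balanced $z$, Lemma 1 and (2) give
$$z^T\Sigma z\lesssim\|z\|_\dagger^2,\qquad v_*^T\Sigma v_*\lesssim V,\qquad v_*^T\Sigma_0z=0,\qquad |v_*^Tz|=|a^Tz|\lesssim\sqrt T\,\|z\|_\dagger. \tag{A.10}$$

**Step 1: the coarse noise estimate.** Apply (A.9) to every $J$ of size $D+2$ and take a union bound. Except with probability $\theta/4$, every balanced $z$ with at most $D+2$ nonzero entries satisfies
$$|z^T(\hat C-\Sigma)z|\le\varepsilon_0\|z\|_\dagger^2,\qquad\text{where }\varepsilon_0\lesssim\sqrt{\log o/n}.$$
Choose $K$ so that $16D\varepsilon_0\le\varepsilon$. By (8), $\varepsilon\le K/\sqrt{CT}$, which is as small as we need.

For $\omega=\sigma^2+r$, the population version of $\hat\Gamma_J(\omega)$ is $\Gamma_J(\omega)=\Lambda_J^\dagger-rP_J$. If $r\le1/(4D)$, then $\Gamma_J(\omega)\succeq\Lambda_J^\dagger/2\succeq P_J/(4D)$. Thus $\hat\Gamma_J(\omega)$ lies between $(1\pm2\varepsilon_0)\Gamma_J(\omega)$, and
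$$\|\hat\Lambda_J(\omega)-\Gamma_J(\omega)^\dagger\|_2\le16D\varepsilon_0\le\varepsilon. \tag{A.11}$$
For $r\le0$, the off-diagonal entries of $\Gamma_J(\omega)^\dagger$ are nonpositive, by (A.2) on $J$. So every $\omega\le\sigma^2$ is admissible. For $0<r\le1/(4D)$, we have $\Gamma_J(\omega)^\dagger=\Lambda_J(I-r\Lambda_J)^{-1}$, and hence
$$\|\Gamma_J(\omega)^\dagger-\Lambda_J-r\Lambda_J^2\|_2\le16D^3r^2. \tag{A.12}$$

The true graph has a witness. Indeed, at most $k(1+D+D^2)<o$ nodes lie within two hops of $\mathcal H$. Choose an observed node $i$ outside that set. Since $\mathcal G$ is connected and $m>D+1$, there is a path $i,j,j'$ with $j'$ at distance two from $i$. Neither $i$ nor $j$ lies in $B$.

For any true witness, and any $J$ containing $i$, $j'$ and all neighbors of $i$,
$$(\Lambda_J)_{ij'}=0,\qquad (\Lambda_J^2)_{ij'}=\sum_{u\ne i,j'}(\Lambda_J)_{iu}(\Lambda_J)_{uj'}\ge W_{ij}W_{jj'}\ge1. \tag{A.13}$$
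Some grid point has $r\in[5\varepsilon,6\varepsilon]$. At that point, (A.11)–(A.13) give $\hat\Lambda_J(\omega)_{ij'}\ge r/2-\varepsilon>\varepsilon$ for a set $J$ of size $D+2$. Consequently,
$$0<\hat r:=\hat\omega-\sigma^2\le6\varepsilon. \tag{A.14}$$

**Step 2: the boundary.** The space $\mathcal Z_A$ depends only on $A\setminus B$. For each such set of size $t\le s$, apply (A.9) to the span of $\mathcal Z_A$ and $v_*$, with
$$d=Dk+t+1,\qquad x=\log(16/\theta)+2t\log o.$$
There are at most $o^t$ sets of size $t$, so the total failure probability is at most $\theta/4$.

We have $\hat S-\Sigma_0=\hat C-\Sigma-\hat rI$. By (A.10) and (A.14), every $z\in\mathcal Z_A$ satisfies
$$\big|z^T\hat Sz-\|z\|_\dagger^2\big|\lesssim\Big(\sqrt{\frac{k\log o}n}+\varepsilon\Big)\|z\|_\dagger^2,$$
$$|v_*^T\hat Sz|\lesssim\Big(\sqrt{\frac{V(k+t\log o)}n}+\varepsilon\sqrt T\Big)\|z\|_\dagger.$$
By (8) and $T\ge k$, these imply (7) for large $C$. Theorem 3 gives $\hat B=B$.

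**Step 3: the fine noise estimate.** For $i\notin B$, the minimum of $-(\Lambda_J)_{ij}$ over sets $J$ of size $D+2$ containing $i,j$ equals $W_{ij}$. By (A.11), (A.12) and (A.14), $\hat\Lambda_J(\hat\omega)=\Lambda_J+O(\varepsilon)$ uniformly in $J$. So the declared neighbors of every $i\notin B$ are its true neighbors.

The algorithm therefore selects the first true witness and its set $J_*$. Both are determined by $\mathcal G$, so we may apply (A.9) to this one fixed set. Except with probability $\theta/4$, the bound (A.11) holds for $J_*$ with $O(n^{-1/2})$ on its right side. Hence
$$N=\Lambda_{J_*}+\hat r\Lambda_{J_*}^2+O(\hat r^2+n^{-1/2}).$$
Put $q=(\Lambda_{J_*}^2)_{ij'}\ge1$. By (A.13),
$$N_{ij'}=\hat rq+O(\hat r^2+n^{-1/2}),\qquad (N^2)_{ij'}=q+O(\hat r+n^{-1/2}).$$
Substituting into (5), and using (8) and $T\ge k$,
$$|\tilde\omega-\sigma^2|\lesssim\frac{\log o}n+\frac1{\sqrt n}\lesssim\frac1{\sqrt{CTk}}. \tag{A.15}$$

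**Step 4: the count.** If $B=\emptyset$, then $\hat\beta=0$ and $\hat h=0=h$. Otherwise, consider the linear functional $P\beta\mapsto\mathbf 1^T\beta$ on $\mathcal Z_\emptyset$. Write it as $z\mapsto y_0^T\Lambda^\dagger z$, with a deterministic $y_0\in\mathcal Z_\emptyset$. By (A.8) and Lemma 1,
$$|\mathbf 1^T\beta|\le\sqrt{Dk}\,\|\beta\|_2\le2D\sqrt k\,\|P\beta\|_\dagger.$$
So $\|y_0\|_\dagger\le2D\sqrt k$.

Apply (A.9) to the span of $v_*$ and $y_0$, with failure probability $\theta/4$. Combine this with the case $t=0$ of Step 2, with (A.10) and (A.15), and with $n\ge CVk\ge Ck^2$. For some $\delta\lesssim C^{-1/2}$ and all $y,z\in\mathcal Z_\emptyset$, we obtain
$$|y^T(\tilde S-\Sigma_0)z|\le\frac\delta{\sqrt k}\|y\|_\dagger\|z\|_\dagger,\qquad |v_*^T\tilde Sz|\le\delta\|z\|_\dagger,\qquad |v_*^T\tilde Sy_0|\le\frac\delta{\sqrt k}\|y_0\|_\dagger.$$

Let $\hat z=P(\hat\beta-\xi a)$. The normal equations are $(\xi v_*+\hat z)^T\tilde Sz=0$ for all $z\in\mathcal Z_\emptyset$. Taking $z=\hat z$ gives $\|\hat z\|_\dagger\le2\delta$. Taking $z=y_0$ gives
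$$|\mathbf 1^T(\hat\beta-\xi a)|=|y_0^T\Sigma_0\hat z|=\big|\xi v_*^T\tilde Sy_0+y_0^T(\tilde S-\Sigma_0)\hat z\big|\le2D(\delta+2\delta^2)\le\frac14$$
for large $C$.

Since $\xi=1-\mathbf 1^T(\xi a)/o$, we get $|\hat\xi-\xi|\le1/(4o)$. Therefore $|o/\hat\xi-m|\le1/(4\xi\hat\xi)<1/2$, and $\hat h=h$. The four failure probabilities sum to at most $\theta$. $\square$

### A.8 Proof of Theorem 5

We use the standard $\chi^2$ method for testing one model against a mixture [21]. All constants in this proof are absolute, and $k_0$ is taken large. Put $V=T+\sigma^2o$.

For some absolute $\gamma>0$ and all large $o$, there is a 4-regular graph $\mathcal G_0$ on $\mathcal O$ whose Laplacian has $\lambda_2\ge\gamma$ [20]. All our models induce $\mathcal G_0$ on $\mathcal O$. Their reductions dominate its Laplacian, so $\|\Lambda^\dagger\|_2\le1/\gamma$.

**Reduction to a regression.** Write one observed signal as $x=x^\circ+\sigma\epsilon$, where $x^\circ\sim\mathcal N(0,\Sigma_0)$ and $\epsilon$ is an independent standard Gaussian vector. Put $y=Px^\circ$ and $\bar x=\mathbf 1^Tx/o$. Then $x=y+\bar x\mathbf 1+\sigma P\epsilon$, and $P\epsilon$ is independent of $(y,\bar x)$. It suffices to prove the bound for an estimator that sees $(y,\bar x)$.

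Put $p=a/m$. By (2), the variable $\mu^Tx^\circ=\mathbf 1^Tx^\circ/o+p^Ty$ is independent of $y$ and has variance $\tau/m^2$. Hence $y\sim\mathcal N(0,\Lambda^\dagger)$, and independently
$$\bar x+p^Ty\sim\mathcal N(0,\nu),\qquad \nu=\frac\tau{m^2}+\frac{\sigma^2}o.$$

We will construct a null model with $m$ nodes, indexed by $0$, and alternatives $j=1,\dots,R$ with $m+1$ nodes. All have the same $\Lambda$. Put $\delta_j=p_j-p_0$. We will arrange that
$$\frac{\tau_j}{(m+1)^2}=\frac{\tau_0}{m^2}-\delta_j^T\Lambda^\dagger\delta_j. \tag{A.16}$$

Then $(\bar x+p_0^Ty)/\sqrt{\nu_0}$ is standard normal in every model. After whitening $y$ on the balanced subspace, the joint covariance is $I$ under the null. Under alternative $j$ it is $I+\Delta_j$, where
$$\Delta_j=-\begin{bmatrix}0&\rho_j^T\\\rho_j&0\end{bmatrix},\qquad \rho_j=\frac{(\Lambda^\dagger)^{1/2}\delta_j}{\sqrt{\nu_0}}.$$
If all $\|\rho_j\|_2<1$, a Gaussian integral shows that the product of the one-sample likelihood ratios of $j$ and $j'$ has null expectation
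$$\det(I-\Delta_j\Delta_{j'})^{-1/2}=(1-\rho_j^T\rho_{j'})^{-1}.$$
For $n$ samples and the uniform mixture of the alternatives,
$$1+\chi^2=\frac1{R^2}\sum_{j,j'}(1-\rho_j^T\rho_{j'})^{-n}. \tag{A.17}$$
If $\chi^2\le1$, the total variation distance is at most $1/2$. Every estimator of $h$ then errs with probability at least $1/4$ in one of the models.

Both constructions use a hidden path that hangs from a single node. Such a path does not affect $\Lambda$. Put $\ell=\lfloor T^{1/3}/2\rfloor\le k/2$ and $S_\ell=\sum_{i\le\ell}i^2$, so that $S_\ell\asymp T$.

**Construction I, for $k>\log o$.** Choose a power of two $q$ with $k/32<q\le k/16$. Attach to $\mathcal G_0$ a complete binary tree with unit weights. Its leaves are a set $Q$ of $q$ observed nodes, and its $q-1$ internal nodes are hidden.

In the null model, hang from the root a hidden path of $\ell$ nodes with weights $2$. In the single alternative, hang a path of $\ell+1$ nodes with weights $w\in[1,3]$.

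The vector $a$ depends only on edges that meet $\mathcal H$. By symmetry, $a=(h/q)\mathbf 1_Q$ in each model. Therefore
$$\delta_1=\frac{o}{m(m+1)}\frac{\mathbf 1_Q}q,\qquad \|\delta_1\|_2^2\le\frac1{qm^2}.$$

By (A.1), $\tau$ is the energy of the current produced when every hidden node injects one unit and $\mathcal O$ is grounded. In the null model, each of the $2^i$ tree edges at level $i$ carries $(2^i-1+\ell)/2^i$. Thus
$$\tau_0=\sum_{i=1}^{\log_2q}\frac{(2^i-1+\ell)^2}{2^i}+\frac{S_\ell}2,\qquad \tau_1=\sum_{i=1}^{\log_2q}\frac{(2^i+\ell)^2}{2^i}+\frac{S_{\ell+1}}w.$$
The first sum is at most $2q+2\ell\log_2q+\ell^2$. The two sums differ by $O(\ell+\log q)$.

**Construction II, for $k\le\log o$.** In the null model, hang from node $1$ a hidden path of $\ell$ nodes with weights $2$. In alternative $j\in[o]$, give this path weights $w\in[1,3]$, which may depend on $j$, and attach one more hidden leaf to node $j$ with weight $1$. Then
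$$\tau_0=\frac{S_\ell}2,\qquad \tau_j=\frac{S_\ell}w+1,\qquad \delta_j=\frac{e_j-(\ell/m)e_1}{m+1}.$$
Since $\ell\le\sqrt o$, the matrix with columns $\delta_j$ has spectral norm at most $2/m$.

**Calibration.** In both constructions $c_1T\le\tau_0\le T/2$ for an absolute $c_1>0$. The vector $\delta_j$ does not depend on $w$, and
$$\tau_j=\tau_0+S_\ell\Big(\frac1w-\frac12\Big)+O(T^{2/3}).$$
Equation (A.16) asks for a value $\tau_j=\tau_0+O(T/m+1)$. This is $\tau_0+O(T^{2/3})$, because $m\ge k\ge T^{1/3}$.

Since $S_\ell\asymp T$ and $\tau_j$ is continuous in $w$, some $w\in[1,3]$ solves (A.16) when $k_0$ is large. The resulting models have $\tau_j\le T$, at most $k$ hidden nodes, and weighted degrees at most $8$. So they satisfy (A2). Moreover,
$$m^2\nu_0\ge\tau_0+\sigma^2o\ge c_1V.$$

**The divergence.** In Construction I, $\|\rho_1\|_2^2\le C_1/(Vk)\le1/2$. By (A.17),
$$1+\chi^2\le\exp\Big(\frac{2C_1n}{Vk}\Big)\le2$$
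whenever $n\le c_2Vk$.

In Construction II, the Gram matrix $(\rho_j^T\rho_{j'})$ has spectral norm at most $\kappa:=C_1/V\le1/2$. Its entries are therefore at most $\kappa$ in absolute value. Its Frobenius norm is at most $\kappa\sqrt o$, so its mean absolute entry is at most $\kappa/\sqrt o$. For $|u|\le\kappa$, convexity gives
$$(1-u)^{-n}\le e^{2n|u|}\le1+\frac{|u|}\kappa e^{2n\kappa}.$$
By (A.17), $\chi^2\le e^{2n\kappa}/\sqrt o\le1$ whenever $n\le V\log o/(4C_1)$.

Finally, $k+\log o\le2\max\{k,\log o\}$. Within each construction, all models share $\sigma$, $\Lambda$ and $W_{\mathcal O}$. This proves the theorem. $\square$
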